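\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Average-DICE One Trajectory at a Time:\\ Elementary Proofs and the Exact Stepsize Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Off-policy evaluation has to compensate for the different state distributions of two policies. Average-DICE \citep{che2025} does so by averaging discounted importance sampling products. It comes with three guarantees: consistency, unbiasedness, and almost sure convergence of a linear incremental update. The original proofs use Markov chain ergodic theory and, for convergence, the ODE analysis of emphatic TD. We give self-contained proofs based on the independence of trajectories. The first two guarantees take a few lines each. The third takes one supermartingale bound and one contraction estimate. A one-state example shows that the convergence theorem is false as printed. We identify the missing stepsize condition and show that it is necessary and sufficient, so our proof covers every case in which the printed conclusion is true.
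\end{abstract}

\section{Introduction}

Data gathered by a behaviour policy visit states in the wrong proportions for evaluating a target policy. A density ratio can repair these proportions, but it has to be estimated. Average-DICE estimates it by averaging the discounted importance sampling (IS) products observed at each state, or by regressing these products on features \citep{che2025}.

The method is simple, while parts of its analysis are heavy. The consistency proof establishes irreducibility and positive recurrence of a restarted chain, then applies the ergodic theorem and the recurrence-time formula. The convergence proof adjoins the unbounded IS product to the state, imports the ergodicity of the resulting weak Feller chain from the arguments of \citet{yu2015}, and appeals to an ODE theorem of \citet{kushner2003}. How much of this is needed when the task is episodic?

We show that none of it is. At a restart the state is redrawn and the IS product returns to one, so sums over different trajectories are independent and identically distributed (i.i.d.). The strong law of large numbers then gives consistency. For convergence, freezing the stepsize during each trajectory turns the noise into a martingale. The error then contracts over blocks of fixed total stepsize, so there is no separate step to prove that the iterates stay bounded.

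\citet{che2025} use the name ``main theorem'' both for unbiasedness (their Theorem 4.4) and, in their Appendix A, for consistency (their Proposition 4.3). Their longest proof is that of convergence (their Theorem 5.2). We therefore treat all three, under the same numbers.
\begin{enumerate}
\item \emph{Consistency} is proved at full strength without Markov chain theory.
\item \emph{Unbiasedness} is proved at full strength and independently of consistency. The original proof is already short. Ours rests on the same cancellation, and we claim no new idea for it.
\item \emph{Convergence} is where the main simplification lies. The printed statement is false, so it cannot be proved verbatim. We prove it under one additional condition, and show that the iterates almost surely fail to converge whenever that condition is violated. The condition is automatic for stepsizes of order $1/t$, and also for trajectories of bounded length.
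\end{enumerate}

\section{Background}

\paragraph{Markov Decision Process}
The state space $\cS$ and the action space are finite, and $\gamma\in(0,1)$ is the discount factor. A trajectory $S_0,A_0,\dots,S_{T-1},A_{T-1}$ starts from a fixed initial distribution and enters a terminal state outside $\cS$ at time $T\ge1$. We write $\PP,\EE$ for the law under the behaviour policy $\mu$, and $\PP_\pi$ for the law under the target policy $\pi$. Norms are Euclidean for vectors and operator norms for matrices.

\paragraph{Off-Policy Data}
Independent trajectories $k=0,1,\dots$ are drawn under $\mu$ and laid end to end. Trajectory $k$ has length $T_k$ and starts at time $t_k=T_0+\dots+T_{k-1}\ge k$. Let $\rho(a|s)=\pi(a|s)/\mu(a|s)$, with $\rho=0$ where $\mu=0$. The label at time $t$ is
\[
y_t=\prod_{i=t_k}^{t-1}\gamma\rho(A_i|S_i),\qquad t_k\le t<t_{k+1}.
\]

\paragraph{Stationary State Distributions}
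The distributions to be compared are
\[
d_{\pi,\gamma}(s)=(1-\gamma)\sum_{j\ge0}\gamma^j\,\PP_\pi(j<T,\,S_j=s),
\qquad
d_\mu(s)=\lim_{n\to\infty}\frac1n\sum_{t<n}\PP(S_t=s).
\]
The first refers to a single trajectory and may have total mass below one. As in \citet{che2025}, $\EE_{S\sim d_{\pi,\gamma}}[f(S)]$ means $\sum_s d_{\pi,\gamma}(s)f(s)$. The second refers to the concatenated process. Lemma~\ref{lem:sums} shows that its limit exists.

\paragraph{Trajectory Sums}
Call a real sequence $(x_t)$ \emph{trajectory-wise} if $x_{t_k+j}$, for $0\le j<T_k$, is a fixed function of $j$ and of trajectory $k$. Its trajectory sums and largest partial sums are
\[
X_k=\sum_{t=t_k}^{t_{k+1}-1}x_t,
\qquad
U_k=\max_{t_k\le n<t_{k+1}}\Big|\sum_{t=t_k}^{n}x_t\Big|.
\]
Let $\cF_k$ be generated by trajectories $0,\dots,k-1$. Then $t_k$ is $\cF_k$-measurable, while $(T_k,X_k,U_k)$ is independent of $\cF_k$ and has the same law for every $k$. We omit the index when $k=0$. Two trajectory sums play a special role:
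\[
N(s)=\sum_{j<T}\one[S_j=s],\qquad Y(s)=\sum_{j<T}y_j\one[S_j=s].
\]

\paragraph{Probability Tools}
Besides elementary facts about expectations, we use the strong law for i.i.d.\ integrable variables, the two Borel--Cantelli lemmas, and Ville's inequality \citep{ville1939}. The last states that a nonnegative supermartingale with $Z_0=1$ satisfies $\PP(\sup_l Z_l\ge z)\le1/z$ for every $z>0$.

\section{Related Works}

The identity for $\EE[Y(s)]$ used below is per-decision importance sampling \citep{precup2000}. \citet{rowland2020} and \citet{liu2020} study IS weights conditioned on the state, and the former learn such weights by regression. The identity for $\EE[N(s)]$ is the classical renewal-reward formula. The estimator, the update and the three original statements are due to \citet{che2025}.

The original convergence proof follows \citet{yu2015} and adopts her general stepsize condition (her Assumption 2.3). Her almost sure result (Theorem 2.2), however, also requires $\alpha_t=O(1/t)$ and $(\alpha_t-\alpha_{t+1})/\alpha_t=O(1/t)$. These requirements are absent from \citet{che2025}. \citet{liu2025} give a general route to convergence under Markovian noise, using rescaled iterates, the Arzel\`a--Ascoli theorem and a limiting ODE. Both works handle continuing tasks, which our argument does not.

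Pathwise analysis of stochastic approximation is well established. Measuring noise on blocks of fixed total stepsize goes back to \citet{kushner1978}. \citet{kulkarni1996} and \citet{wang1996} give deterministic arguments and show that noise conditions of this type are necessary as well as sufficient. \citet{kouritzin2015} transfer strong laws from the coefficients of a linear recursion to its iterates, for symmetric matrices and polynomial stepsizes. Our contraction step belongs to this tradition. Comparing an online update with a once-per-trajectory update is also a standard device \citep{bertsekas1996}.

Heavy tails are known to restrict the stepsizes. For martingale difference noise with a $p$-th conditional moment bound, \citet{nguyen2026} prove convergence when $\sum_t\alpha_t^p<\infty$, and construct divergent examples for more slowly decaying polynomial stepsizes. Section~\ref{sec:examples} shows that IS products can produce this obstruction. Our truncated exponential bound is the technique of \citet{fuk1971}, and Lemma~\ref{lem:average} is a relative of the strong laws for delayed sums \citep{chow1973,lai1974}. Our contribution is to combine these ideas into a short, complete proof for Average-DICE with an exact stepsize condition. No result from this section is assumed.

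\section{Distribution Corrector}

Let the dataset $\cD$ consist of the first $n$ transitions, let $K\ge1$ count the trajectories completed in it, and let $I_s=\{t<n:S_t=s\}$. The Average-DICE corrector is
\begin{equation}\label{eq:corrector}
c_\cD(s)=(1-\gamma)\,\frac nK\cdot\frac1{|I_s|}\sum_{t\in I_s}y_t,
\end{equation}
with $c_\cD(s)=0$ if $I_s$ is empty. Two assumptions are needed.

\begin{assumption}\label{as:support}
The IS ratios are well defined: if $d_{\pi,\gamma}(s)>0$ and $\pi(a|s)>0$, then $\mu(a|s)>0$.
\end{assumption}

\begin{assumption}\label{as:length}
Trajectories have finite mean length, $\EE[T]<\infty$.
\end{assumption}

At this point \citet{che2025} list only coverage of states, namely that $d_{\pi,\gamma}(s)>0$ implies $d_\mu(s)>0$. Assumption~\ref{as:support} is implicit in their use of $\pi/\mu$ to change measure, and it cannot be dropped (Section~\ref{sec:examples}). Coverage of states follows from it.

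\begin{proposition}[Consistency]\label{prop:consistency}
Under Assumptions~\ref{as:support} and~\ref{as:length}, each state with $d_{\pi,\gamma}(s)>0$ has $d_\mu(s)>0$, and
\[
c_\cD(s)\to\frac{d_{\pi,\gamma}(s)}{d_\mu(s)}\quad\text{almost surely as }n\to\infty.
\]
\end{proposition}

\begin{theorem}[Unbiasedness]\label{thm:unbiased}
Let $\cD$ consist of a fixed number $K$ of complete trajectories. Under Assumptions~\ref{as:support} and~\ref{as:length}, every $f:\cS\to\RR$ satisfies
\[
\EE\Big[\frac1n\sum_{t<n}c_\cD(S_t)f(S_t)\Big]=\EE_{S\sim d_{\pi,\gamma}}[f(S)].
\]
\end{theorem}

Both results have one explanation. The total weight that $K$ trajectories place on $s$ is the average of $K$ independent copies of $(1-\gamma)Y(s)$, a variable with mean $d_{\pi,\gamma}(s)$. Appendix~\ref{app:corrector} contains the proofs.

\section{Average-DICE Algorithm}

We next recall the linear version of the method and state exactly when it converges.

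\subsection{Loss}

Let $\Phi$ be the matrix whose rows are the features $\phi(s)^\top$, and let $D_\mu=\operatorname{diag}(d_\mu)$. Fix regularization coefficients $\lambda_1\ge0$ and $\lambda_2>0$. Put $\kappa=(1-\gamma)H$, where the constant $H$ is an estimate of $\EE[T]$ chosen before learning. If the density ratio were known, one would minimize
\begin{equation}\label{eq:loss}
\mathcal L(\theta)=\frac12\sum_s d_\mu(s)\Big(\phi(s)^\top\theta-\frac{d_{\pi,\gamma}(s)/d_\mu(s)}{(1-\gamma)\EE[T]}\Big)^2
+\frac{\lambda_1}2\|\theta\|^2+\frac{\lambda_2}2\big(\kappa\,d_\mu^\top\Phi\theta-1\big)^2 .
\end{equation}
Average-DICE regresses on $y_t$ instead, and handles the last square with a dual variable $\eta$. Writing $\phi_t=\phi(S_t)$, it updates the column vector $d_t=(\theta_t,\eta_t)$ by
\begin{equation}\label{eq:update}
d_{t+1}=d_t+\alpha_t(G_td_t+g_t),\qquad
G_t=\begin{bmatrix}-\phi_t\phi_t^\top-\lambda_1I&-\lambda_2\kappa\phi_t\\ \lambda_2\kappa\phi_t^\top&-\lambda_2\end{bmatrix},\qquad
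g_t=\begin{bmatrix}y_t\phi_t\\-\lambda_2\end{bmatrix}.
\end{equation}

\subsection{Convergence Analysis}

The following hypotheses are those of \citet{che2025}. Their bound on the features is automatic because $\cS$ is finite.

\begin{assumption}\label{as:conv}\leavevmode
\begin{enumerate}
\item $\Phi$ has full column rank.
\item The behaviour chain on $\cS$, with restarts, is irreducible, and $\pi(a|s)>0$ implies $\mu(a|s)>0$.
\item The stepsizes $\alpha_t\in(0,1]$ are nonrandom and eventually nonincreasing, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.
\end{enumerate}
\end{assumption}

Define the mean coefficients
\[
G=\begin{bmatrix}-\Phi^\top D_\mu\Phi-\lambda_1I&-\lambda_2\kappa\Phi^\top d_\mu\\ \lambda_2\kappa\,d_\mu^\top\Phi&-\lambda_2\end{bmatrix},
\qquad
g=\begin{bmatrix}\Phi^\top d_{\pi,\gamma}/\big((1-\gamma)\EE[T]\big)\\-\lambda_2\end{bmatrix}.
\]
Note that $G^{-1}$ can exist only if $\lambda_2\ne0$. The largest cumulative input from the labels of one trajectory is
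\[
V=\max_{n<T}\Big\|\sum_{j=0}^{n}y_j\phi_j\Big\|.
\]

\begin{theorem}[Convergence]\label{thm:conv}
Under Assumptions~\ref{as:length} and~\ref{as:conv}, $G$ is invertible and the $\theta$-part of $d^*=-G^{-1}g$ is the unique minimizer of \eqref{eq:loss}. For every $d_0$, we have $d_t\to d^*$ almost surely if
\begin{equation}\label{eq:C}
\sum_{t\ge0}\PP(\alpha_tV>\varepsilon)<\infty\quad\text{for every }\varepsilon>0.\tag{C}
\end{equation}
If \eqref{eq:C} fails, then almost surely $d_t$ does not converge.
\end{theorem}

The proof is in Appendix~\ref{app:conv}. The printed theorem asserts convergence without \eqref{eq:C}. The condition holds automatically in the following cases.
\begin{itemize}
\item The stepsizes satisfy $\alpha_t=O(1/t)$. Indeed $\EE[V]<\infty$ by Lemma~\ref{lem:moments}, and $\sum_{t\ge1}\PP(V>\delta t)\le\EE[V]/\delta$ for all $\delta>0$. This includes all stepsizes in Theorem 2.2 of \citet{yu2015}.
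\item For some $q>0$, both $\EE[V^q]$ and $\sum_t\alpha_t^q$ are finite. This follows from Markov's inequality. In particular, the printed theorem is correct when $\EE[V^2]<\infty$, for example when $T$ is bounded.
\end{itemize}

\section{Examples}\label{sec:examples}

\paragraph{Square-summable stepsizes are not enough}
Take one state with $\phi=1$ and two actions, \emph{stay} and \emph{stop}. The second action ends the trajectory. Let
\[
\mu(\text{stay})=\tfrac18,\qquad\pi(\text{stay})=\tfrac34,\qquad\gamma=\tfrac23,\qquad\alpha_t=(t+1)^{-2/3}.
\]
Assumptions~\ref{as:length} and~\ref{as:conv} hold. The event $T>j$ has probability $8^{-j}$, and on it $V\ge y_j=4^j$. Given $x\ge1$, choosing $j$ with $4^{j-1}\le x<4^j$ gives $\PP(V>x)\ge x^{-3/2}/8$. Hence
\[
\sum_t\PP(\alpha_tV>1)\ge\sum_t\frac1{8(t+1)}=\infty.
\]
By Theorem~\ref{thm:conv}, the iterates almost surely do not converge. This refutes Theorem 5.2 of \citet{che2025} as printed.

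\paragraph{Coverage of states is not enough}
Take one state and two actions, each of which ends the trajectory with probability $1/2$. Let $\mu$ always choose the first and $\pi$ the second. The state is covered, but every label after the first in a trajectory is zero. For $f=1$, the two sides in Theorem~\ref{thm:unbiased} are $1-\gamma$ and $(1-\gamma)/(1-\gamma/2)$. The original statement must therefore be read with well-defined IS ratios.

\section{Conclusion}

The guarantees of Average-DICE follow from the independence of its trajectories. Two trajectory means give the corrector's properties and locate the fixed point of the update. A supermartingale bound and a contraction give convergence, without invariant measures or differential equations. The same analysis identifies the only obstruction to convergence, which is a recurring supply of trajectories whose labels are too large for the current stepsize.

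\appendix

\section{Derivation of the Distribution Corrector}\label{app:corrector}

We first compute the two trajectory means.

\begin{lemma}[Trajectory Sums]\label{lem:sums}
Under Assumptions~\ref{as:support} and~\ref{as:length}, the following hold.
\begin{enumerate}
\item[(i)] $(1-\gamma)\EE[Y(s)]=d_{\pi,\gamma}(s)$.
\item[(ii)] If $x_t\ge0$ is trajectory-wise and $\EE[X]<\infty$, then $\frac1K\sum_{t<n}x_t\to\EE[X]$ almost surely as $n\to\infty$.
\item[(iii)] $|I_s|/n\to\EE[N(s)]/\EE[T]=d_\mu(s)$ almost surely.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The $\mu$-probability of a path $(s_0,a_0,\dots,s_j)$, multiplied by $\prod_{i<j}\rho(a_i|s_i)$, is its $\pi$-probability. Multiply by $\gamma^j$ and sum over all $j$ and all paths ending at $s$.

(ii) The sum lies between $\sum_{k<K}X_k$ and $\sum_{k\le K}X_k$. Since all trajectories are finite, $K\to\infty$, and the strong law applies to both bounds.

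(iii) Apply (ii) to $x_t=\one[S_t=s]$ and to $x_t=1$, and divide. By bounded convergence the limit also equals $\lim_n\EE[|I_s|/n]$, which is $d_\mu(s)$.
\end{proof}

\subsection*{Proof of the Consistency}

If $d_{\pi,\gamma}(s)>0$, then (i) shows that a trajectory visits $s$ with positive probability, so $d_\mu(s)>0$ by (iii). The three parts of the lemma now give, almost surely,
\[
c_\cD(s)=\frac{(1-\gamma)\frac1K\sum_{t<n}y_t\one[S_t=s]}{|I_s|/n}\longrightarrow\frac{(1-\gamma)\EE[Y(s)]}{d_\mu(s)}=\frac{d_{\pi,\gamma}(s)}{d_\mu(s)}.
\]
This proves Proposition~\ref{prop:consistency}.\qed

\subsection*{Proof of the Unbiasedness}

Replacing the labels at a state by their average preserves their sum. Hence
\[
\frac1n\sum_{t<n}c_\cD(S_t)f(S_t)=\frac{1-\gamma}K\sum_{t<n}y_tf(S_t).
\]
The right side averages $K$ copies of $(1-\gamma)\sum_sY(s)f(s)$, whose mean is $\sum_sd_{\pi,\gamma}(s)f(s)$ by (i). This proves Theorem~\ref{thm:unbiased}.\qed

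\section{Asymptotic Convergence}\label{app:conv}

Assumptions~\ref{as:length} and~\ref{as:conv} are in force. We use the recursion \eqref{eq:update} only for large $t$, and \eqref{eq:C} is unaffected by finitely many stepsizes. We may therefore reset finitely many $\alpha_t$ to $1$, keeping the iterates as they are, and assume that $(\alpha_t)$ is nonincreasing. Then $(t+1)\alpha_t^2\le\sum_i\alpha_i^2$, so $\alpha_t=O(t^{-1/2})$.

For a fixed $h\in(0,1]$, cut time into the consecutive finite blocks
\[
J_m=\Big\{t: mh\le\sum_{i<t}\alpha_i<(m+1)h\Big\},\qquad h_m=\sum_{t\in J_m}\alpha_t .
\]
Since $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$, we have $h_m\to h$. Every $t\in J_m$ is at least $mh$, so for $p>1$,
\begin{equation}\label{eq:block}
\sum_{t\in J_m}\alpha_t^p=O(m^{-\beta}),\qquad\beta=\frac{p-1}2 .
\end{equation}

\subsection*{Proof of the Required Lemmas}

\begin{lemma}[Moments]\label{lem:moments}
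All moments of $T$ are finite, $\alpha_kT_k\to0$ almost surely, and $\EE[V^p]<\infty$ for some $p\in(1,2]$.
\end{lemma}

\begin{proof}
Termination is possible from every state that $\mu$ can reach. From each such state it therefore occurs within $|\cS|$ steps with probability bounded away from zero, so $T$ has a geometric tail. In particular $\EE\sum_k\alpha_k^2T_k^2<\infty$, which gives $\alpha_kT_k\to0$.

Let $\bar\rho=\max\rho$ and choose $p\in(1,2]$ with $\gamma\bar\rho^{\,p-1}<1$. For $j<T$ we have $y_j\le\bar\rho^{\,j}$, and the change of measure in Lemma~\ref{lem:sums}(i) gives $\EE[y_j\one[j<T]]\le\gamma^j$. Thus $\EE[y_j^p\one[j<T]]\le(\gamma\bar\rho^{\,p-1})^j$. By Minkowski's inequality $\sum_{j<T}y_j$ has a finite $p$-th moment, and hence so does $V$.
\end{proof}

\begin{lemma}[Averaging]\label{lem:average}
Let $(x_t)$ be trajectory-wise, with $\EE[X]=0$, $\EE[U^p]<\infty$ for some $p\in(1,2]$, and $\alpha_kU_k\to0$ almost surely. Then
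\[
\max_{n\in J_m}\Big|\sum_{t\in J_m,\;t\le n}\alpha_tx_t\Big|\to0\quad\text{almost surely as }m\to\infty.
\]
\end{lemma}

\begin{proof}
\textbf{Freeze the stepsize on each trajectory.}
Let $a_k=\alpha_{t_k}$. It is $\cF_k$-measurable and at most $\alpha_k$. Inside trajectory $k$, put $P_t=x_{t_k}+\dots+x_t$. Summation by parts gives
\[
\sum_{t=t_k}^n\alpha_tx_t=\alpha_{n+1}P_n+\sum_{t=t_k}^n(\alpha_t-\alpha_{t+1})P_t ,
\]
where the weights on the right are nonnegative and add up to $a_k$. So the sum of $\alpha_tx_t$ over any interval inside the trajectory has absolute value at most $2a_kU_k$, which tends to zero. The sum over the whole trajectory differs from $a_kX_k$ by at most $2(a_k-a_{k+1})U_k$. These differences are almost surely summable. Indeed, the $t_k$ are distinct and $t_k$ is independent of $(T_k,U_k)$, so
\[
\EE\sum_k(a_k-a_{k+1})U_k\le\sum_t\EE\big[(\alpha_t-\alpha_{t+T})U\big]=\EE\Big[U\sum_{t<T}\alpha_t\Big]\le\EE[UT],
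\]
which is finite by H\"older's inequality and Lemma~\ref{lem:moments}.

An initial segment of $J_m$ consists of whole trajectories and at most two partial ones. It is therefore enough to show that, almost surely,
\begin{equation}\label{eq:goal}
\sup_l\Big|\sum_{k<l}\xi_{m,k}\Big|\to0\quad\text{as }m\to\infty,
\qquad\text{where }\xi_{m,k}=\one[t_k\in J_m]\,a_kX_k .
\end{equation}

\textbf{Bound the martingale.}
For $b\ge0$ and all real $z$,
\[
e^{\min(z,b)}\le1+z+e^b|z|^p .
\]
For $z\le b$ this follows from $e^z-1-z\le e^b\min(|z|,z^2)$. For $z>b$ it follows because the right side increases with $z$.

Fix $\varepsilon>0$ and, for $m\ge2$, let $\omega=\beta\log m/(2\varepsilon)$. Take $z=\omega\xi_{m,k}$ and $b=\omega\varepsilon$. Since $\EE[\xi_{m,k}|\cF_k]=0$,
\[
\EE\big[e^{\omega\min(\xi_{m,k},\varepsilon)}\,\big|\,\cF_k\big]\le e^{v_k},
\qquad v_k=\one[t_k\in J_m]\,m^{\beta/2}\omega^pa_k^p\,\EE|X|^p .
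\]
By \eqref{eq:block}, $\sum_kv_k\le1$ for all $m$ beyond a nonrandom threshold. For such $m$, Ville's inequality for the supermartingale $\exp\sum_{k<l}\big(\omega\min(\xi_{m,k},\varepsilon)-v_k\big)$ gives
\[
\PP\Big(\sup_l\sum_{k<l}\min(\xi_{m,k},\varepsilon)\ge\frac{4\varepsilon}\beta\Big)\le e^{1-4\omega\varepsilon/\beta}=\frac e{m^2}.
\]
By Borel--Cantelli, almost surely only finitely many of these events occur. Because $a_kX_k\to0$, the truncation at $\varepsilon$ has no effect for large $m$. Repeating the argument for $-x_t$ and letting $\varepsilon\to0$ along a sequence proves \eqref{eq:goal}.
\end{proof}

\subsection*{Proof of the Convergence}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
\textbf{Identify the fixed point.}
Irreducibility and Lemma~\ref{lem:sums}(iii) give $d_\mu(s)>0$ for every $s$, so $\Phi^\top D_\mu\Phi$ is positive definite. The off-diagonal blocks of $G$ cancel in its quadratic form. Hence there is $c>0$ such that, for all $z=(\theta,\eta)$,
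\begin{equation}\label{eq:negative}
z^\top Gz=-\theta^\top(\Phi^\top D_\mu\Phi+\lambda_1I)\theta-\lambda_2\eta^2\le-c\|z\|^2 .
\end{equation}
In particular $G$ is invertible. The last row of $Gd^*+g=0$ reads $\eta^*=\kappa\,d_\mu^\top\Phi\theta^*-1$. Substituting this in the other rows gives $\nabla\mathcal L(\theta^*)=0$. As $\mathcal L$ is strictly convex, $\theta^*$ is its unique minimizer.

\textbf{Average the noise.}
Assume \eqref{eq:C}. Let $B\ge1$ bound $\|G\|$ and all $\|G_t\|$, and form the blocks with $h=c/(6B^2)$. Since $c\le B$, we have $Bh\le1/6$. The error $e_t=d_t-d^*$ satisfies
\[
e_{t+1}=e_t+\alpha_t(G_te_t+b_t),\qquad b_t=G_td^*+g_t .
\]
Parts (i) and (iii) of Lemma~\ref{lem:sums} give $\EE\sum_{j<T}g_j=\EE[T]\,g$ and $\EE\sum_{j<T}G_j=\EE[T]\,G$. Every entry of $G_t-G$ and of $b_t$ is thus a trajectory-wise sequence with $\EE[X]=0$. It has $U_k\le V_k+CT_k$, where $C$ is a constant and $V_k$ is the value of $V$ on trajectory $k$. Condition \eqref{eq:C} and Borel--Cantelli give $\alpha_kV_k\to0$. Lemmas~\ref{lem:moments} and~\ref{lem:average} now show that, almost surely,
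\[
\delta_m:=\max_{n\in J_m}\Big(\Big\|\sum_{t\in J_m,\;t\le n}\alpha_t(G_t-G)\Big\|+\Big\|\sum_{t\in J_m,\;t\le n}\alpha_tb_t\Big\|\Big)\to0 .
\]

\textbf{Contract over one block.}
Take $m$ large enough that $Bh_m\le1/2$, and write $J_m=\{u,\dots,u'-1\}$. For $u\le n\le u'$,
\begin{equation}\label{eq:expand}
e_n-e_u=\sum_{t=u}^{n-1}\alpha_tGe_u+\sum_{t=u}^{n-1}\alpha_t\big((G_t-G)e_u+b_t\big)+\sum_{t=u}^{n-1}\alpha_tG_t(e_t-e_u).
\end{equation}
Let $\Delta=\max_{u\le n\le u'}\|e_n-e_u\|$ and $r=\delta_m(1+\|e_u\|)$. The three sums have norms at most $Bh_m\|e_u\|$, $r$ and $Bh_m\Delta\le\Delta/2$, respectively. Therefore
\begin{equation}\label{eq:within}
\Delta\le2Bh_m\|e_u\|+2r .
\end{equation}
By \eqref{eq:negative}, $\|I+h_mG\|\le(1-2ch_m+B^2h_m^2)^{1/2}\le1-ch_m+B^2h_m^2/2$. Taking $n=u'$ in \eqref{eq:expand} gives
\[
\|e_{u'}\|\le\|I+h_mG\|\,\|e_u\|+r+Bh_m\Delta
\le\big(1-ch_m+3B^2h_m^2+2\delta_m\big)\|e_u\|+2\delta_m .
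\]
The factor in parentheses tends to $1-ch/2<1$, and $\delta_m\to0$. So the error tends to zero along the block endpoints, and by \eqref{eq:within} also between them. This proves $d_t\to d^*$.

\textbf{Show that \eqref{eq:C} is necessary.}
On the event that $d_t$ converges, \eqref{eq:update} gives $y_t\phi_t=(\theta_{t+1}-\theta_t)/\alpha_t+O(1)$. Sum this over an initial part of trajectory $k$. Since $1/\alpha_t$ is nondecreasing, summation by parts yields
\[
\alpha_{t_{k+1}}V_k\le\sup_{i,j\ge t_k}\|\theta_i-\theta_j\|+O(\alpha_kT_k)\to0 .
\]
Fix an integer $\ell>\EE[T]$. By the strong law, $t_{k+1}\le\ell k$ for large $k$. Hence $\alpha_{\ell k}V_k\to0$ almost surely on this event.

If \eqref{eq:C} fails for some $\varepsilon$, monotonicity of the stepsizes gives
\[
\sum_k\PP(\alpha_{\ell k}V_k>\varepsilon)\ge\frac1\ell\sum_t\PP(\alpha_tV>\varepsilon)=\infty .
\]
The $V_k$ are independent, so by the second Borel--Cantelli lemma, almost surely $\alpha_{\ell k}V_k>\varepsilon$ for infinitely many $k$. The event that $d_t$ converges therefore has probability zero.
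\end{proof}

\end{document}
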